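# TWO-STAGE GRAPH-CONSTRAINED GROUP TESTING AT THE COUNTING BOUND: A CONNECTIVITY THRESHOLD FOR RANDOM DEFECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how well connected a graph must be to guarantee that group testing with connected pools is as efficient as unconstrained group testing. Each of $p$ vertices is defective independently, with $k=p^\theta$ defectives on average for a fixed $\theta\in(0,1)$. Tests are noiseless, and a small error probability is allowed. The existing general guarantees for one or two stages require degree, expansion, or connectivity of order $k$. We show that two stages attain the counting bound $(1+o(1))k\log_2(p/k)$ on *every* graph of vertex connectivity $\omega((\ln p)^{1/3}\ln\ln p)$, whatever its mixing time. The exponent $1/3$ is sharp: on some graphs of connectivity $\Theta((\ln p)^{1/3}/(\ln\ln p)^2)$, two stages need $k(\ln p)^{\omega(1)}$ tests. For random link failures in multigraphs and any fixed number $r\ge2$ of stages, the corresponding threshold on edge connectivity is $(\ln p)^{1/(2^r-1)+o(1)}$.

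***Index Terms*—** Adaptivity, counting bound, graph constraints, group testing, vertex connectivity.

## 1. INTRODUCTION

In group testing, a test on a pool of items reveals whether the pool contains a defective one. When about $k=p^\theta$ of $p$ items are defective at random, $(1-o(1))k\log_2(p/k)$ tests are necessary to identify them [1]. If all pools are allowed, two stages of tests attain this *counting bound* [2, 3], whereas one stage does not when $\theta>\ln2/(1+\ln2)$ [3].

In network tomography, and in testing along a contact network, a pool must be connected in a given graph. One-stage designs with this constraint are known for networks with more than $k$ disjoint spanning trees [4], with fast mixing and degree $\Omega(k)$ [5], or with edge expansion $\Omega(k)$ [6]. These designs handle worst-case defectives. Random defectives are also discussed in [6, Remark 2.6], still with expansion of order $k$. With unlimited adaptivity, a constant-factor approximation is known for every graph [7].

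Sihag, Tajer, and Mitra [8] introduced the two-stage version of the problem. On a regular graph with mixing time $\tau$ and degree $\Omega(k\tau^2)$, their random-walk design finds any $k$ defectives with $O(k\tau^2\log(p/k))$ tests. This has the order of the counting bound only when $\tau$ is bounded. Their work raises the question of which graphs allow two stages to attain the counting bound, and of what the second stage contributes in overcoming the constraint.

In this paper, we answer this question in terms of connectivity, for independent defectives and small error probability. Vertex connectivity slightly above $(\ln p)^{1/3}$ suffices for the counting bound, including its leading constant (Theorem 1). Slightly below this level, even $k(\ln p)^{O(1)}$ tests can be insufficient (Theorem 2). For one stage, the connectivity needed to guarantee $k(\ln p)^{O(1)}$ tests is $(\ln p)^{1+o(1)}$. Thus, the second stage reduces the required connectivity to its cube root. As an application, we find the threshold for every fixed number of stages when links fail instead of vertices (Theorem 3).

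The exponent has a heuristic explanation. With connectivity $\kappa$, the first stage leaves a fraction of about $e^{-\kappa}$ of the vertices unresolved. The second stage can therefore afford about $t=e^{\kappa}$ pools through each of them. Blocking $t$ suitably varied pools takes about $\kappa\ln t$ nearby defectives, which occur with probability $e^{-\kappa\ln^2t}=e^{-\kappa^3}$. Exact recovery needs this to be polynomially small in $p$.

Our design follows the estimate-then-verify plan of [2], and it uses connected sets as hubs, as in [4, 9]. Packings of connected dominating sets would be a natural source of hubs, but they lose a factor $\log p$ in connectivity [10], which is more than we have. We instead construct a random connected set that dominates most vertices and can avoid many defectives at once. The construction uses a decomposition of Duan and Pettie [11] and the element-connectivity reduction [12, 13]. It also borrows ideas from Steiner tree packing [14], iterative randomized rounding [15], and the sunflower lemma [16].

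## 2. NETWORK MODEL

Let $G=(V,E)$ be a graph on $p$ vertices, and fix $\theta\in(0,1)$. Each vertex belongs to the defective set $F$ independently with probability $q\triangleq p^{\theta-1}$, and $k\triangleq qp$. A *pool* is a vertex set that induces a connected subgraph. Its test is positive if it meets $F$. A set that avoids $F$ is *clean*.

An *$r$-stage scheme* chooses the pools of each stage, possibly at random, using only the outcomes of earlier stages. It errs unless it outputs $F$ exactly. Test counts are worst-case: a scheme that would exceed its budget stops and errs.

Throughout, $p$ is large, $r$ is fixed, and constants may depend on $\theta$ and $r$ but not on the graph. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write $N(S)$ for the set of vertices with a neighbor in $S$, and $N[S]\triangleq S\cup N(S)$. We also define

$$\Lambda\triangleq\ln\ln p,\qquad \Gamma_r(x)\triangleq(\ln p)^{2^{-r}}x^{2^{-r}-1}.$$

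**Definition 1** (Frame). *A set $V_0\subseteq V$ is a $\kappa$-frame if $G[V_0]$ is $\kappa$-connected and every vertex of $G$ has at least $\kappa$ neighbors in $V_0$.*

If $G$ is $\kappa$-connected, then $V$ is a $\kappa$-frame. Other frames are needed only in Section 4.

**Definition 2** (Bounded posterior). *Let $\mathcal I$ be a record of information that determines weights $y_u\geq0$. The set $F$ is $y$-bounded on $X$ given $\mathcal I$ if $\mathbb P(u\in F\mid\mathcal I,F\setminus\{u\})\le y_u$ for all $u\in X$.*

Write $y(S)\triangleq\sum_{u\in S}y_u$. Boundedness gives $\mathbb P(J\subseteq F\mid\mathcal I)\le\prod_{u\in J}y_u$ for $J\subseteq X$, so the Chernoff bound applies. For $a_u\in[0,1]$ and $\mu\geq\sum_{u\in X}a_uy_u$,

$$\mathbb P\Big(\sum_{u\in F\cap X}a_u\ge x\ \Big|\ \mathcal I\Big)\le(e\mu/x)^x. \tag{1}$$

For $x=6\mu+6\ln p$, the right side is at most $p^{-4}$. The same bound holds for sums of independent variables in $[0,1]$ with total mean at most $\mu$.

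## 3. TWO-STAGE GROUP TESTING FRAMEWORK

The two stages have the following roles.

**Stage 1.** Estimate most of $F$ at the optimal rate. In parallel, certify a small number of clean connected sets, called *hubs*, that dominate almost all vertices.

**Stage 2.** Correct the estimate using the hubs. Resolve the few vertices that are not adjacent to a hub with highly redundant pools.

### 3.1. Test Structure

#### 3.1.1. Backbone Design

We use two published results.

**Fact A** ([11, Theorem 3.3], with degree parameter 4). *For every graph $H$ and nonempty vertex set $U$, there is a vertex set $U'$ with $|U'|<|U|/2$ and the following property. Some forest in $H-U'$ of maximum degree at most 4 connects every two vertices of $U\setminus U'$ that are connected in $H-U'$.*

**Fact B** ([12]; see [13, Theorem 1.3 and Remark 1.4]). *Let $H$ be $\kappa$-connected and $D\subseteq V(H)$. There are disjoint connected sets $Q\subseteq V(H)\setminus D$ with the following property. Whenever $D$ is split into two nonempty parts with no edge between them, at least $\kappa$ of the sets $Q$ have neighbors in both parts.*

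The sets $Q$ are the non-terminals that remain when the element-connectivity reduction is applied, with terminal set $D$, until no two non-terminals are adjacent.

The first lemma shows that conditioning on a generic collection of independent events cannot make a rare event likely.

**Lemma 1.** *Let $(E_u)$ be finitely many independent events, each of probability at least $\alpha$, and let $E_J\triangleq\bigcap_{u\in J}E_u$. Let $b$ be a positive integer, and let $O$ be an event with $\mathbb P(O)\le\zeta\alpha^b/2$. Call $J$ bad if $|J|\le j$, $\mathbb P(E_J)\ge\beta$, and $\mathbb P(O\mid E_J)>\zeta$. Then there is a family of at most $(4j/(\beta\zeta^2))^b$ sets of size $b$ such that every bad set contains one of them.*

*Proof.* Fix $I$ with $|I|<b$, and let $\mathbb P'\triangleq\mathbb P(\cdot\mid E_I)$. Then $\mathbb P'(O)\le\zeta/2$, so $I$ is not bad. Suppose that $J_1,\dots,J_n\supseteq I$ are bad and that the sets $J_i\setminus I$ are disjoint. Under $\mathbb P'$, the variables $Z_i\triangleq\mathbb 1_{E_{J_i}}/\mathbb P'(E_{J_i})-1$ are independent and centered, with variance at most $1/\beta$. Moreover, $\mathbb E'[\mathbb 1_OZ_i]\ge\zeta/2$. Summing and applying Cauchy–Schwarz gives $n\zeta/2\le\sqrt{n/\beta}$.

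A maximal such collection therefore yields a set of at most $4j/(\beta\zeta^2)$ elements that meets $J\setminus I$ for every bad $J\supseteq I$. Start from $I=\emptyset$ and branch on these elements $b$ times. ∎

**Lemma 2** (Backbone). *There is a constant $C_0=C_0(\theta)$ with the following property. Let $C_0\Lambda\le\kappa\le\ln p$, let $\rho\triangleq C_0\Lambda/\kappa$, and let $V_0$ be a $\kappa$-frame. There is a random set $B\subseteq V_0$, connected or empty and independent of $F$, such that:*

*(i) For all $v\in V$, we have $\mathbb P(v\in B)\le\rho$ and $\mathbb P(v\notin N(B))\le1/\ln p$.*

*(ii) W.h.p., $F$ is* typical, *meaning that for all $v\in V$ and all $J\subseteq F$ with $\rho|J|\le(\ln p)^{2/3}$,*

$$\mathbb P_B\big(B\cap J=\emptyset,\ v\in N(B)\big)\ge\tfrac12e^{-\rho|J|}. \tag{2}$$

*Proof.* Let $G_0\triangleq G[V_0]$, and set

$$b\triangleq\lceil20/(1-\theta)\rceil,\quad\sigma\triangleq12\Lambda/\kappa,\quad s_0\triangleq\lceil10(2b+10)\Lambda\rceil,\quad\eta\triangleq(\ln p)^{-2b-8}.$$

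Choose $C_0$ so that $\rho\ge2\sigma+3s_0/\kappa$.

*Step 1: Terminals.* Start from $U_0=V_0$. Apply Fact A in $G_0$ to $U_i$ to obtain $U_{i+1}$ and a forest $T_i$, until $U_h=\emptyset$. Here $h\le1+\log_2p$. Fix a set $W_h\subseteq V_0$ of size $\kappa$, and put $W_i\triangleq W_{i+1}\cup U_i$ for $i<h$.

For $0\le i<h$, each component $\gamma$ of $G_0-W_{i+1}$ has at least $\kappa$ neighbors in $W_{i+1}$, because these neighbors either separate $G_0$ or include $W_h$. Fix $\kappa$ of them as the *gate* of $\gamma$. The gates of a vertex are those of the at most $h$ components that contain it. For each $v\in V$, fix a set of $\kappa$ neighbors in $V_0$. This set and the gates of its members are the *control sets* of $v$. There are at most $\ln^3p$ of them.

Sample $A\subseteq V_0$ independently at rate $\sigma$. Let $D$ consist of the vertices of $A$ all of whose gates meet $A$. Call the vertices of $N(D)$ *covered*. A vertex is covered whenever $A$ meets all its control sets. If $D=\emptyset$, set $B=\emptyset$.

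We claim that $D$ lies in a tree of $G_0$ in which every vertex outside $D$ has degree at most $\ln^2p$. Take the union of the forests $T_i$, a minimal tree containing $W_h$, and the following paths. For each $i$ and each component $\gamma$ of $G_0-W_{i+1}$ that meets $D\cap W_i$, take one path that starts in $\gamma\cap D\cap W_i$, runs inside $\gamma$, and ends at a vertex $g\in A$ of its gate. Every component containing $g$ also contains $\gamma$, so $g\in D$. Hence the degrees outside $D$ are at most $4h+\kappa+2h\le\ln^2p$.

A vertex of $D\cap(W_i\setminus W_{i+1})$ is joined by $T_i$ to the start of its component's path, and thus to $D\cap W_{i+1}$. By induction, all of $D$ is joined to $W_h$. This proves the claim.

*Step 2: Random connectors.* Given $A$, fix sets $Q$ by applying Fact B to $G_0$ and $D$. Run $s_0$ independent rounds. In each round, select every $Q$ independently with probability $1/\kappa$, and toss a fair coin for every vertex. A vertex of a selected set is *kept* if it is uncovered or its coin shows heads. Let $R$ be the set of vertices kept in some round.

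Consider a partition of $D$ into $n\ge2$ classes with no edge between different classes. For a class $X$, at least $\kappa$ sets $Q$ have neighbors in both $X$ and $D\setminus X$. In each of them, take a shortest path from $N(X)$ to $N(D\setminus X)$. Only its ends can be covered, so a given round keeps it with probability at least $1/(4\kappa)$.

Thus a round joins $X$ to another class with probability at least $1-e^{-1/4}>1/5$, and the expected number of classes afterwards is at most $0.9n$. Over all rounds, the number of classes minus one shrinks in expectation by a factor of at least $0.9^{s_0}$.

*Step 3: Completion.* Give the vertices of $V_0\setminus D$ nonnegative costs of total 1. An Euler tour of the tree from Step 1 yields $|D|-1$ walks that connect $D$ and have total cost at most $\ln^2p$. Given $R$, use Kruskal's algorithm to select a cheapest collection of these walks that, with $G[D\cup R]$, connects $D$.

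The selected cost is $\int_0^\infty(n_x-1)\,dx$, where $n_x$ is the number of classes into which $D$ falls under $G[D\cup R]$ and the walks of cost at most $x$. Without $R$, the quantity $n_x-1$ is at most the number of walks of cost greater than $x$. By Step 2, the expected selected cost is at most $0.9^{s_0}\ln^2p\le\eta$.

This holds for all costs. By the minimax theorem, for each $A$ there is a random rule, independent of the rounds, that maps $R$ to a set $C$ such that $D$ is connected in $G_0[D\cup R\cup C]$ and

$$\mathbb P(u\in C\mid A)\le\eta\quad\text{for all }u. \tag{3}$$

Let $B$ be the component that contains $D$. Part (i) follows, since $\sigma+s_0/\kappa+\eta\le\rho$ and $\ln^3p\cdot e^{-\sigma\kappa}\le1/\ln p$.

*Step 4: Avoidance.* Let $\omega$ consist of $A$, the selections, and the rule, so that only the coins remain random given $\omega$. Let $n_u$ be the number of rounds in which a selected set contains $u$. For covered $u\in V_0\setminus D$ with $n_u\le\Lambda$, let $E_u$ be the event that $u$ is never kept. Given $\omega$, these events are independent and have probabilities $2^{-n_u}\ge1/\ln p$.

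For each $u$ with $\mathbb P(u\in C\mid\omega)\le\sqrt\eta$, apply Lemma 1 to $O=\{u\in C\}$ with

$$\alpha=1/\ln p,\quad\beta=e^{-(\ln p)^{2/3}},\quad\zeta=\ln^{-3}p,\quad j=\ln^2p.$$

In total, this gives $p^{1+o(1)}$ sets of size $b$. Say that $F$ *spoils* $\omega$ if it contains one of them. For each $\omega$, this has probability at most $p^{1+o(1)}q^b\le p^{-18}$. By Markov's inequality, w.h.p. $F$ satisfies $\mathbb P_\omega(F\text{ spoils }\omega)\le1/p$. Also, w.h.p. $F$ contains at most half of every control set, since each control set violates this with probability at most $(4q)^{\kappa/2}=p^{-\omega(1)}$.

Fix such an $F$, and fix $v$ and $J$ as in (ii). We may assume $J\subseteq V_0$. Note that $|J|\le\ln^2p$. The event $A\cap J=\emptyset$ has probability at least $e^{-2\sigma|J|}\ge\beta$. Conditioned on it, the following hold.

- All of $J\cup\{v\}$ is covered w.h.p., since $A$ misses each control set with probability at most $e^{-\sigma\kappa/2}=\ln^{-6}p$.
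- With probability at least $3/4$, we have $\sum_{u\in J}n_u\le4s_0|J|/\kappa$.
- W.h.p., $n_u\le\Lambda$ for all $u\in J$. Indeed, $s_0/\kappa\le1$ gives $\mathbb P(n_u>\Lambda)\le1/\lceil\Lambda\rceil!$.
- W.h.p., $\mathbb P(u\in C\mid\omega)\le\sqrt\eta$ for all $u\in J$, by (3).
- W.h.p., $\omega$ is not spoiled, since $1/p=o(\beta)$.

For $\omega$ with all these properties, $\mathbb P(E_J\mid\omega)\ge e^{-3s_0|J|/\kappa}\ge\beta$. As $J\subseteq F$ and $\omega$ is not spoiled, $J$ is not bad for any $u\in J$. Hence $\mathbb P(C\cap J\neq\emptyset\mid\omega,E_J)\le|J|\zeta=o(1)$. The probability in (2) is therefore at least $(3/4-o(1))e^{-\rho|J|}$. ∎

We call $B$ a *backbone*. From now on, $\kappa$ and $\rho$ are as in Lemma 2.

#### 3.1.2. Hub Construction

**Lemma 3** (Splitting). *A tree with vertex weights in $[0,W]$ can be covered by rooted subtrees, called pieces, whose edge sets partition its edges, such that:*

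- *every piece has weight at most $4W$;*
- *every vertex is a non-root vertex of at most one piece;*
- *in all pieces but one, the non-root vertices weigh at least $W$.*

*Proof.* Root the tree. Take a deepest vertex $x$ whose proper descendants weigh at least $W$. Each child subtree of $x$ weighs less than $2W$, so some of them together have weight in $[W,3W)$. Make these subtrees and $x$ a piece rooted at $x$, delete the subtrees, and repeat. What remains at the end is the last piece. ∎

To split a connected set, we split a fixed spanning tree of it. There are at most $1+(\text{total weight})/W$ pieces.

Suppose that $G$ is $\kappa$-connected, $\rho=o(1)$, and $s\le1/\rho$. Draw independent backbones $B_1,\dots,B_s$ in the frame $V$. Define

$$y^{(a)}_u\triangleq q\,4^{|\{i\le a:\ u\in B_i\}|},\qquad y\triangleq y^{(s)}.$$

Since $s=o(\ln p)$, all these weights are at most $\sqrt q$. Split $B_a$ using the weights $y^{(a-1)}$ and $W=1/16$, and test every piece. The weights do not depend on outcomes, so this takes one stage.

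For each $a$, toss a fair coin for every piece of $B_a$ and for every vertex. A piece is *accepted* if its test is negative and both its own coin and its root's coin show heads. This deliberate loss of information, in the spirit of randomized response [17], keeps the posterior of $F$ close to the prior.

The record $\mathcal I_a$ consists of $B_1,\dots,B_a$ and the list of their accepted pieces. It does not include the coins or the raw outcomes. Let $K_a$ be the union of these accepted pieces. The *hubs* are the components of $G[K_a]$, and $M_a$ is their number. Let $U_a\triangleq V\setminus N[K_a]$. We drop the subscript when $a=s$.

**Lemma 4** (Hubs). *The set $F$ is $y^{(a)}$-bounded on $V$ given $\mathcal I_a$. Moreover,*

$$\mathbb E|U|\le0.9^sp,\qquad\mathbb EM=O(1+0.97^sk),\qquad\mathbb E\sum_uy_u^2=O(pq^2),$$

*and the expected number of tests is $O(k)$.*

*Proof.* Fix the backbones, a vertex $u$ that lies in $n$ of $B_1,\dots,B_a$, and a set $F'\not\ni u$. Take a coin outcome that produces a given record when $F=F'\cup\{u\}$. In each backbone containing $u$, set to tails the coin of $u$ and the coin of the piece, if any, in which $u$ is a non-root vertex. The new outcome produces the same record when $F=F'$. This map is at most $4^n$-to-one. Bayes' rule now bounds the conditional probability of $u\in F$ by $4^nq/(1-q+4^nq)\le y_u^{(a)}$.

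Given $\mathcal I_{a-1}$ and $B_a$, each piece of $B_a$ is therefore positive with probability at most $1/4$. Any one piece is accepted with probability at least $3/16$, and any two are both accepted with probability at least $1/32$. For $u\in U_{a-1}$, Lemma 2(i) gives

$$\mathbb E\big[y_u^{(a)}\mathbb 1_{\{u\in U_a\}}\mid\mathcal I_{a-1}\big]\le y_u^{(a-1)}\Big(1-\tfrac3{16}\big(1-\tfrac1{\ln p}\big)+3\rho\Big)\le0.9\,y_u^{(a-1)}.$$

Thus $\Phi_a\triangleq y^{(a)}(U_a)$ satisfies $\mathbb E\Phi_a\le0.9^ak$. This also bounds $\mathbb E|U|$, because $q|U|\le\Phi_s$.

To count hubs, say that a piece of $B_a$ *touches* an old hub if it meets it or is adjacent to it. Call a piece *remote* if it touches none. Remote pieces lie in $U_{a-1}$, so there are at most $1+16\Phi_{a-1}$ of them. Each old hub is untouched with probability at most $1/\ln p$.

Form an auxiliary graph whose nodes are the touched hubs and the remote pieces. The *home* of a piece is the piece itself if it is remote, and otherwise one hub that it touches. Join the home of each piece to every hub that the piece touches. Also join the homes of every two intersecting pieces. This graph is connected, so we may fix a spanning tree of it.

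Each tree edge is defined by at most two pieces. Retain the edge if these pieces are accepted, which has probability at least $1/32$. The ends of a retained edge lie in the same new hub. Every new hub contains an old hub or an accepted remote piece. Hence $M_a$ is at most the number of untouched hubs plus the number of components of the retained forest. This gives

$$\mathbb EM_a\le0.97\,\mathbb EM_{a-1}+2+16\,\mathbb E\Phi_{a-1},$$

and the bound on $\mathbb EM$ follows.

Finally, $\mathbb Ey_u^2\le q^2(1+15\rho)^s$, and the expected number of pieces is at most $s+16\rho sk(1+3\rho)^s$. ∎

#### 3.1.3. Decision Rules

The first rule is the standard elimination of items that appear in negative tests [1], carried out through a connected set.

**Lemma 5** (Clearing). *Let $S$ be connected, let $X\subseteq N[S]$, and let $d\geq1$ be an integer. Test $\lceil12(d+1)\ln p\rceil$ independent pools $S\cup X'$, where $X'$ samples $X$ at rate $1/(d+1)$. If $S$ is clean and $|F\cap X|\le d$, then with probability at least $1-p^{-3}$, the set $F\cap X$ consists exactly of the vertices of $X$ that lie in no negative pool.*

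*Proof.* Each pool contains a given non-defective vertex of $X$ and is negative with probability at least $1/(e(d+1))$. Apply a union bound. ∎

The second rule handles vertices that have no adjacent hub.

**Lemma 6** (Pending vertices). *Let $V_0$ be a $\kappa$-frame. Suppose that a record $\mathcal I$ determines*

- *a clean set $K$ with $M$ components,*
- *sets $U\supseteq V\setminus N[K]$ and $X\subseteq U$, and*
- *weights $y_u\le\sqrt q$ with $\sum_uy_u^2\le pq^2\ln p$,*

*and that $F$ is $y$-bounded on $V_0\cup X$ given $\mathcal I$. Let $f\triangleq(|U|+M)/p$ and $4\Lambda\le\ell\le(\ln p)^{2/3}$. Then one stage of at most $e^{5\ell}(1+k\sqrt f)$ tests produces a clean set $K'\supseteq K$ and a set $U'\subseteq U$ with $U'\supseteq V\setminus N[K']$ such that:*

*(a) For each $v\in U$, we have $\mathbb P(v\in U',\ F\text{ typical}\mid\mathcal I)\le e^{-\ell^2/\rho}+2p^{-3}$.*

*(b) W.h.p., the status of every vertex in $X\setminus U'$ is found.*

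*(c) The sets $K'$ and $U'$ depend only on $\mathcal I$, $F\cap V_0$, and fresh randomness. The number of components of $K'$ is at most $M$ plus the number of tests.*

*Proof.* Put $t\triangleq e^\ell$. For a backbone $B\subseteq V_0$, choose a neighbor $b(v)\in B$ of each $v\in U\cap N(B)$. Let $Z$ initially consist of $B\cap U$ and the vertices $b(v)$, with the vertices of $K$ removed. Then $G[Z\cup K]$ has at most $2|U|+M$ components, and $B\subseteq N[Z\cup K]$.

Label each vertex of $B$ by its own component if it has one, and by an adjacent component otherwise. If the labels differ, then they differ across some edge of $G[B]$. Adding the ends of that edge to $Z\cup K$ merges two components. Repeating this, we obtain $Z\subseteq B\setminus K$ with $|Z|\le6fp$ such that all vertices $b(v)$ lie in one component of $G[Z\cup K]$. By Cauchy–Schwarz,

$$y(Z),\ y(X)\le k\sqrt{6f\ln p}. \tag{4}$$

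Split this component with $W=t^{-3}/4$, using the weights $y_u$ on $Z$ and weight zero on $K$. Let $S_v$ be a piece containing $b(v)$. Test every piece $S$. Also apply Lemma 5 to $S$ and $X_S\triangleq\{v\in X:S_v=S\}$, with $d=\lceil6y(X_S)+6\ln p\rceil$.

Do all this in parallel for $\lceil12t\ln p\rceil$ independent backbones. By (4) and $t\ge\ln^4p$, the number of tests is

$$O(t^4\ln^{7/2}p)(1+k\sqrt f)\le t^5(1+k\sqrt f).$$

Let $K'$ be the union of $K$ and the negative pieces. Let $U'$ consist of the vertices $v\in U$ that have no negative piece $S_v$. Part (c) is immediate. Part (b) follows from (1), Lemma 5, and a union bound over the $p^{1+o(1)}$ pieces.

For (a), fix $v$, and let $\pi(u)\triangleq\mathbb P_B(S_v\text{ is defined and }u\in S_v\setminus K)$. This function is determined by $\mathcal I$, is supported on $V_0$, and satisfies $\sum_uy_u\pi(u)\le t^{-3}$. The set $H\triangleq\{u:\pi(u)\ge t^{-2}\}$ therefore has $y(H)\le1/t$. Boundedness gives

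$$\mathbb P\big(|F\cap H|>\ell/\rho\mid\mathcal I\big)\le t^{-\ell/\rho}=e^{-\ell^2/\rho}.$$

Applying (1) to the numbers $t^2\pi(u)$ for $u\notin H$ gives

$$\mathbb P\Big(\sum_{u\in F\setminus H}\pi(u)\ge\frac1{4t}\ \Big|\ \mathcal I\Big)\le(4e/t^2)^{t/4}\le p^{-3}.$$

Suppose that neither event occurs and that $F$ is typical. By (2) with $J=F\cap H$, a fresh backbone gives a clean piece $S_v$ with probability at least $\frac1{2t}-\frac1{4t}=\frac1{4t}$. All the backbones then fail for $v$ with probability at most $p^{-3}$. ∎

### 3.2. Two-stage Group Testing Algorithm

Fix a small $\epsilon>0$, and set

$$s\triangleq\lfloor\epsilon/\rho\rfloor,\quad d\triangleq\lceil\epsilon^{-3}\rceil,\quad n\triangleq\lfloor(1-\epsilon)d/q\rfloor,\quad m_0\triangleq\lceil(1+\epsilon)d\log_2n\rceil.$$

**Stage 1.** Perform the following in parallel.

(1a) Run the hub construction with $s$ backbones.

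(1b) Draw one more backbone $B_0$, and let $B^*\triangleq B_0\cup\dots\cup B_s$. Split $B_0$ with weights $q$ and $W=\epsilon/4$, and test its pieces. Assign each vertex of $N(B_0)\setminus B^*$ to an adjacent piece. Group the vertices assigned to each piece into *batches* of size $n$, leaving fewer than $n$ over.

(1c) For each batch, with piece $S$, test $m_0$ independent pools $S\cup X'$, where $X'$ samples the batch at rate $1-2^{-1/d}$.

A batch is *valid* if its piece is negative. For each valid batch, find a smallest subset consistent with its outcomes, and add this subset to an estimate $\hat F$ if its size is at most $d$. Let $L$ be the set of vertices that lie neither in $B^*$ nor in a valid batch.

**Stage 2.** Perform the following in parallel.

(2a) Test each vertex of $\hat F$ individually.

(2b) Using only $\mathcal I_s$, partition $N[K]\setminus K$ into sets $X_H\subseteq N(H)$, one for each hub $H$. Apply Lemma 5 to $H$ and $X_H\setminus\hat F$, with the bound

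$$d_H\triangleq\big\lceil6y(X_H\cap B^*)+6q|X_H\cap L|+12\epsilon q|X_H|+18\ln^2p\big\rceil.$$

(2c) Apply Lemma 6 with the record $\mathcal I_s$, $V_0=V$, $X=U$, and $\ell=\sqrt{2\rho\ln p}$.

**Theorem 1** (Achievability). *For all $\theta\in(0,1)$ and $\delta>0$, there is a constant $C$ such that the following holds for all large $p$. Every graph on $p$ vertices with vertex connectivity at least $C(\ln p)^{1/3}\ln\ln p$ admits a two-stage scheme with at most $(1+\delta)k\log_2(p/k)$ tests and error probability at most $\delta$.*

*Proof.* Take $\kappa=\lceil C(\ln p)^{1/3}\Lambda\rceil$. Until step (2c), we use only that $\rho=o(1/\Lambda)$.

*Batches.* There are at most $p/n$ batches. Thus $|\hat F|=O(k)$, and step (1c) uses at most

$$\Big(\frac{1+\epsilon}{1-\epsilon}+o(1)\Big)k\log_2(p/k)$$

tests. The following is the classical argument for a bounded number of defectives [1].

Suppose that a valid batch has defective set $I$ with $|I|\le d$, and let $I'\ne I$ satisfy $|I'|\le|I|$. Put $x=2^{-1/d}$, $j=|I'\setminus I|$, and $i=|I\setminus I'|\ge\max\{j,1\}$. One pool distinguishes $I$ from $I'$ with probability

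$$x^{|I|}(1-x^j)+x^{|I'|}(1-x^i)\ge\tfrac12(1-x^j)+\tfrac12(1-x^i).$$

The batch is therefore decoded incorrectly with probability at most

$$2^d\Big[\Big(\frac{1+x}2\Big)^{m_0}+\sum_{j=1}^dn^j2^{-jm_0/d}\Big]=o(1).$$

By Chebyshev's inequality, $\mathbb P(\mathrm{Bin}(n,q)\ge d)\le\epsilon$. So each vertex of a valid batch lies in $F\setminus\hat F$ with probability at most $2\epsilon q$.

*Correctness of (2b).* Given $\mathcal I_s$ and $B_0$, Lemma 4 and (1) bound $|F\cap X_H\cap B^*|$ by $6y(X_H\cap B^*)+6\ln p$, except with probability $p^{-4}$.

Next, condition on all the backbones, the acceptance coins, and $F\cap B^*$. This fixes the hubs, the valid batches, and $L$, while the vertices outside $B^*$ remain independent with defect probability $q$. By (1), we have $|F\cap X_H\cap L|\le6q|X_H\cap L|+6\ln p$, except with probability $p^{-4}$.

Under the same conditioning, the contributions of the valid batches to $|X_H\cap F\setminus\hat F|$ are independent and have total mean at most $2\epsilon q|X_H|$. W.h.p., no batch contains more than $\ln p$ defectives. Apply (1) to the contributions, truncated at $\ln p$ and divided by $\ln p$. This bounds their sum by $12\epsilon q|X_H|+6\ln^2p$, except with probability $p^{-4}$.

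Hence, w.h.p., $|X_H\cap F\setminus\hat F|\le d_H$ for all hubs. Steps (2a) and (2b) then find the status of every vertex of $N[K]$ w.h.p.

*Cost of (2b).* Since $y_u=q$ outside $B^*$,

$$\mathbb E\,y(B^*)\le k\big((1+3\rho)^s-1+(s+1)\rho\big)=O(\epsilon k).$$

A vertex of $L$ is outside $N(B_0)$, is left over, or is assigned to a positive piece. The expected number of pieces of $B_0$ is at most $1+4\rho k/\epsilon=o(k)$, and each is positive with probability at most $\epsilon$. So $q\,\mathbb E|L|\le\epsilon k+o(k)$. Also, $s/\Lambda\to\infty$, so Lemma 4 gives $\mathbb EM\cdot\ln^2p=o(k)$. Therefore, $\mathbb E\sum_Hd_H=O(\epsilon k)$.

By Markov's inequality, steps (1a), (1b), (2a), and (2b) together use $O(\sqrt\epsilon\,k\ln p)$ tests with probability at least $1-\sqrt\epsilon$. The implied constant does not depend on $\epsilon$.

*Step (2c).* By Lemma 4 and Markov's inequality, w.h.p.

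$$f\le e^{-s/50},\qquad M\le k,\qquad\sum_uy_u^2\le pq^2\ln p. \tag{5}$$

We have $5\ell\le s/100$ once $\rho^3\ln p$ is a sufficiently small multiple of $\epsilon^2$, which holds for large $C$. Lemma 6 then uses at most $e^{5\ell}+k=O(k)$ tests. Since $e^{-\ell^2/\rho}=p^{-2}$, w.h.p. $U'=\emptyset$ and every vertex of $U$ is resolved.

Finally, $\log_2(p/k)=\Theta(\ln p)$, so it remains to choose $\epsilon$ small in terms of $\delta$ and $\theta$. ∎

Letting $\delta$ decrease slowly gives $(1+o(1))k\log_2(p/k)$ tests and vanishing error whenever the connectivity is $\omega((\ln p)^{1/3}\Lambda)$. No regularity or mixing assumption is needed. For example, the theorem applies to the hypercube for every $\theta$, although its degree $\log_2p$ is far below the degree required in [5, 8].

### 3.3. Necessity of the Connectivity Condition

For $w$ dividing $p$, let $\mathcal R_w$ consist of $p/w$ *layers* of $w$ vertices arranged in a cycle. Two vertices are adjacent if their layers are equal or consecutive. This graph is regular and $2w$-connected. It is the line graph of a cycle in which every edge is replaced by $w$ parallel edges.

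**Theorem 2** (Converse). *Fix $\theta\in(0,1)$ and $r\ge1$, and suppose that $L_0\triangleq\theta\,\Gamma_r(w)/17\ge\Lambda$. Then every $r$-stage scheme on $\mathcal R_w$ with at most $ke^{L_0}$ tests succeeds with probability $o(1)$.*

*Proof.* We may assume that the scheme is deterministic, and we allow it $m\triangleq\lfloor ke^{L_0}\rfloor\le p$ tests in every stage. The hypothesis implies $w\le\ln p$. Define $L_i\triangleq17wL_{i-1}^2$. Then

$$L_r=\theta^{2^r}(\ln p)/17,\qquad\Lambda\le L_i\le\sqrt{\ln p}\quad(i<r).$$

In particular, $me^{-L_r}\ge p^{\theta/2}$.

We reveal the statuses of entire layers to the scheme while maintaining, w.h.p., the following invariant after stage $i$:

- all outcomes so far are determined by the revealed layers;
- at least $me^{-L_i}/(qw)$ layers are hidden;
- given what has been revealed, the hidden vertices are independently defective with probability $q$.

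The invariant holds for $i=0$. Suppose that it holds after stage $i<r$, and write $L=L_i$. The next $m$ pools are now fixed. Put $g\triangleq\lfloor e^{-L}/(32qw)\rfloor$. Then $g=p^{1-\theta-o(1)}$ and $e^{-L}/64\le qwg\le1/2$. In cyclic order, form $16m$ blocks of $2g$ successive hidden layers. The first $g$ layers of a block are its *front*, and the others are its *back*. Reveal all fronts.

The layers met by a pool form an arc. A pool *crosses* a block if it meets all of its layers. Each pool meets at most two blocks without crossing them. Call a pool *long* if it crosses more than $D\triangleq\lceil3\ln p/(qg)\rceil$ blocks, and *short* otherwise. A long pool has at least $3\ln p/q$ vertices in the fronts. So w.h.p. every long pool contains a revealed defective.

Call a block *good* if every pool that meets it crosses it, and at most $D$ short pools do so. At least $16m-2m-m=13m$ blocks are good. A good block is *shielded* if each short pool crossing it contains a defective in its front. These events are independent across blocks.

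We bound their probability from below. Since $w\le\ln p\le e^L$, we have $2D\le e^{4L}$. Put $j\triangleq\lceil4wL\rceil\le5wL$. A front contains exactly $j$ defectives with probability at least

$$(qwg/j)^j(1-q)^{wg}\ge\tfrac12\big(e^{-L}/(64j)\big)^j\ge\tfrac12e^{-15wL^2}.$$

Each crossing pool contains at least a $1/w$ fraction of the front. Given that there are $j$ defectives, the pool misses them all with probability at most $(1-1/w)^j\le1/(2D)$. Thus a good block is shielded with probability at least $e^{-16wL^2}$. Since $me^{-16wL^2}\geq p^{\theta/2}$, w.h.p. at least $me^{-16wL^2}$ blocks are shielded.

Keep the backs of the shielded blocks hidden, and reveal everything else. Every pool of this stage that meets a hidden layer contains a revealed defective, so all outcomes are determined. The choice of hidden layers depends only on the fronts, so independence is preserved. The number of hidden layers is at least $gme^{-16wL^2}\ge me^{-L_{i+1}}/(qw)$. This restores the invariant.

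After stage $r$, at least $p^{\theta/2}/q$ vertices are hidden. The probability of guessing all their statuses is at most $(1-q)^{p^{\theta/2}/q}=o(1)$. ∎

For $r\ge2$ and $w\le(\ln p)^{1/(2^r-1)}/\Lambda^2$, Theorem 2 requires $k\exp(\Omega(\Lambda^{3/2}))=k(\ln p)^{\omega(1)}$ tests. Together with Theorem 1, this locates the two-stage threshold within a factor $O(\Lambda^3)$ of connectivity. The converse covers all connected pools, including those generated by weighted random walks.

For one stage, apply Lemma 6 with $K=\emptyset$, $X=U=V_0=V$, $y\equiv q$, and $\ell=\max\{4\Lambda,\sqrt{2\rho\ln p}\}$. This shows that $k(\ln p)^{O(1)}$ tests suffice on every graph of connectivity at least $(\ln p)/\Lambda$. By Theorem 2, they do not suffice on $\mathcal R_w$ when $w\le(\ln p)/\Lambda^3$.

## 4. APPLICATION: LINK FAILURE LOCALIZATION

Consider a loopless multigraph with $p$ links, each of which fails independently with probability $q$. A test probes a connected set of links [4–6]. This is the model of Section 2 on the line graph. Here we can match Theorem 2 for every fixed number of stages.

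**Theorem 3** (Multi-stage threshold). *Fix $\theta\in(0,1)$ and $r\ge2$. There is a constant $C$ such that the following hold for all large $p$ and every $\lambda$-edge-connected multigraph with $p$ links.*

*(a) If $C\Lambda\le\lambda\le\ln p$, then there is an $r$-stage scheme with error probability $o(1)$ and at most $k\exp\big(C\Lambda+C\,\Gamma_r(\lambda/\Lambda)\big)$ tests.*

*(b) For every $\delta>0$ there is a constant $C_\delta$ such that, if $\lambda\ge C_\delta(\ln p)^{1/(2^r-1)}\Lambda$, then there is an $r$-stage scheme with error probability at most $\delta$ and at most $(1+\delta)k\log_2(p/k)$ tests.*

*Proof.* In (b), we may lower $\lambda$ to the ceiling of the stated bound. The network has $\lfloor\lambda/2\rfloor$ edge-disjoint spanning trees [18]. Put $\kappa\triangleq\lfloor\lambda/(4r)\rfloor-1$, and form $2r$ disjoint groups of $\kappa+1$ trees. Each group is a $\kappa$-frame of the line graph $G$. In particular, $G$ is $\kappa$-connected.

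Define $\ell_0\triangleq\ln p$ and $\ell_i\triangleq\max\{4\Lambda,\sqrt{24\rho\ell_{i-1}}\}$. For $1\le i\le r$, induction gives $\ell_i\le(\ln p)^{2/3}$ and

$$\ell_i=O\big(\Lambda+\Gamma_i(1/\rho)\big). \tag{6}$$

Suppose that $n\le r$ stages remain and that the hypotheses of Lemma 6 hold, with $F$ being $y$-bounded on all of $V$ and with $M\le k$. We claim that $U$ can be resolved w.h.p. using

$$O\big(k+ke^{5\ell_n}\sqrt f\big) \tag{7}$$

tests.

Run two copies of the following procedure, each with its own $n$ frames and its own record. When $i$ stages remain, apply Lemma 6 with $\ell=\ell_i$ and an unused frame. Take $X$ to be the currently pending vertices outside this copy's $n$ frames. Afterwards, replace $K,U$ by $K',U'$, and add only these two sets to the record.

By Lemma 6(c), the additions to the record depend on $F$ only through frames that have already been used. Hence $F$ stays $y$-bounded on the unused frames and on $X$, and Lemma 6 applies again. Each stage uses at most $kp^{o(1)}$ tests, so $M\le kp^{o(1)}$ throughout.

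For $i\ge2$, we have $e^{-\ell_i^2/\rho}\le e^{-24\ell_{i-1}}$. Lemma 6(a) and Markov's inequality then give $f\le e^{-12\ell_{i-1}}$ w.h.p. at the start of the next stage, which therefore costs $O(k)$ tests. For $i=1$, we have $e^{-\ell_1^2/\rho}\le p^{-24}$, so w.h.p. nothing remains pending. Every vertex lies outside the frames of at least one copy, and that copy resolves it. This proves the claim.

For (a), apply the claim with $n=r$, $K=\emptyset$, $U=V$, and $y\equiv q$, and use (6).

For (b), run the algorithm of Section 3.2, replacing step (2c) by the claim with $n=r-1$. The analysis of the other steps is unchanged, and (5) holds w.h.p. We have

$$\rho\,\Gamma_{r-1}(1/\rho)=\big(\rho^{2^r-1}\ln p\big)^{2^{1-r}}.$$

Thus (6) gives $5\ell_{r-1}\le s/100$ when $C_\delta$ is large enough. The cost (7) is then $O(k)$. ∎

The graph $\mathcal R_w$ is the line graph of a $2w$-edge-connected multigraph, so Theorem 2 applies to link failures. The edge connectivity that guarantees the counting bound is therefore $(\ln p)^{1/3+o(1)}$ for two stages, $(\ln p)^{1/7+o(1)}$ for three, and $(\ln p)^{1/(2^r-1)+o(1)}$ for $r$. Below the threshold, let $\lambda=(\ln p)^{a}$ with fixed $0<a<1/(2^r-1)$. Part (a) and Theorem 2 show that the worst such network needs

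$$k\exp\Big((\ln p)^{\,2^{-r}-a(1-2^{-r})+o(1)}\Big)$$

tests.

## 5. CONCLUSIONS

For independent defectives with $k=p^\theta$, noiseless tests, and small error probability, we have shown that $(\ln p)^{1/3+o(1)}$ is the vertex connectivity at which two stages of connected pools are guaranteed to attain the counting bound. For link failures in multigraphs, we have determined the threshold exponent $1/(2^r-1)$ for every fixed $r\ge2$.

For vertex defects and $r\ge3$, the converse still holds, but the matching upper bound is proved only for graphs with $2r$ disjoint frames of the required connectivity. Removing this condition remains open, as does closing the gap of $(\ln\ln p)^{O(1)}$ in the thresholds. The backbones are obtained from a minimax argument rather than a prescribed random walk, and we make no claim about the time needed to construct them.
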